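# When Rényi Divergences Remove Barren Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Kieferová, Ortiz Marrero and Wiebe proposed training quantum neural networks with the maximal Rényi divergence of order two. They gave sufficient conditions for the absence of barren plateaus in all-visible, Haar-random models. We determine the typical size of these gradients, from above and below, for every target state and every number of hidden units. In their setting this gives a necessary and sufficient condition, and it improves their forward bound by a factor $4^n$. For Haar-random unitary networks, exactly one design avoids a plateau for all targets: the forward divergence with equally many hidden and visible units. We then obtain this guarantee at polynomial size. After a random circuit of $\widetilde O(n^2)$ gates is appended to any such network, every parameter that moves the state at inverse-polynomial speed has an inverse-polynomial Rényi gradient with high probability. On the same circuits, every bounded observable has exponentially small gradients.

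## Introduction

The gradients of a randomly initialized quantum neural network (QNN) are often exponentially small in the number of qubits. Such barren plateaus can be caused by depth [2], by global observables [3], or by entanglement with hidden units [4]. These results concern expectation values of bounded observables. Kieferová, Ortiz Marrero and Wiebe [1] proposed to escape them with an unbounded loss, the maximal Rényi divergence
$$\widetilde D_2(\rho\|\sigma)=\log{\rm Tr}(\rho^2\sigma^{-1}).$$
For a target $\rho$ and a model $\sigma$, we call $\widetilde D_2(\rho\|\sigma)$ the forward divergence and $\widetilde D_2(\sigma\|\rho)$ the reverse divergence.

Their central guarantee is the lemma in Section 3 of [1]. Write $\dot\sigma=\partial_{\theta_k}\sigma$. For an all-visible model on $n$ qubits and a Haar-random $U$, it states that
$$
\begin{aligned}
\mathbb E\big(\partial_{\theta_k}\widetilde D_2(\rho\|U\sigma U^\dagger)\big)^2&\in\Omega\!\left(\frac{{\rm Tr}^2(\sigma^{-2}\dot\sigma)}{4^n\,{\rm Tr}^2(\sigma^{-1})}\right),\\
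\mathbb E\big(\partial_{\theta_k}\widetilde D_2(U\sigma U^\dagger\|\rho)\big)^2&\in\Omega\!\left(\frac{{\rm Tr}^2(\sigma\dot\sigma)}{4^n\|\sigma\|^4}\right).
\end{aligned}\tag{1}
$$
These bounds do not settle whether the plateau disappears. Both vanish whenever the parameter moves $\sigma$ unitarily. A large second moment also does not imply that a typical gradient is large. Concentration and the treatment of hidden units are left open in [1].

Sherbert et al. [5] later found favorable gradients for the reverse divergence in adaptive simulations of up to twelve qubits. Thanasilp et al. [6] transferred plateaus to nonlinear losses of bounded sensitivity, and Rudolph et al. [7] identified finite-sample obstructions for the Kullback–Leibler divergence. Ma and Li [8] explained how an unbounded loss can in principle amplify gradients, and Tseng et al. [9] studied a normalized loss with a similar aim. To our knowledge, the size of the Rényi gradients has not been determined.

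We prove four results.

1. In the setting of (1), we find the typical gradient up to constants. Circuits of polynomial depth can replace the Haar measure (Theorem 1).
2. We classify deep unitary QNNs with any number of hidden units. The reverse divergence has a plateau for every target once the network can output full-rank states. The forward divergence avoids one exactly when the two registers have equal size (Theorem 2).
3. For equal registers, appending a random circuit of polynomial size removes the plateau of the forward divergence. This holds for every network and every target (Theorem 3, our main result).
4. With nothing appended, a constant mean-square bound holds for every architecture with equal registers and finite loss, provided one input qubit is random (Theorem 4).

Like (1), these are statements about exact gradients. We discuss the cost of measuring the loss in the conclusion.

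## 1 Preliminaries

### 1.1 Quantum neural networks

A model has $n_v\ge2$ visible and $n_h\ge0$ hidden qubits. Put $d=2^{n_v}$ and $m=2^{n_h}$. We call the model *balanced* if $n_h=n_v$. Its output $\sigma(\theta)$ is the state of the visible qubits. A dot denotes $\partial_{\theta_k}$.

A quantum Boltzmann machine has $\sigma={\rm Tr}_h\,e^{-H(\theta)}/{\rm Tr}\,e^{-H(\theta)}$. A unitary QNN prepares $\phi(\theta)=\prod_je^{-i\theta_jH_j}|0\rangle$, with each $H_j$ Hermitian and unitary, and outputs ${\rm Tr}_h|\phi\rangle\langle\phi|$. The *speed* of $\theta_k$ is
$$v=\big(\|\dot\phi\|^2-|\langle\phi,\dot\phi\rangle|^2\big)^{1/2}\le1 .$$
This is the standard deviation of $H_k$ in the state on which its gate acts. It is close to one for a nontrivial Pauli rotation of a typical random state. If $v=0$, the parameter does not move the state to first order.

### 1.2 Random initialization and barren plateaus

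Let $0<\delta\le1/2$ and $\ell=\log_2(1/\delta)$. A *$\delta$-scrambler* on $n$ qubits is either a Haar-random unitary or a one-dimensional brickwork circuit of independent Haar-random two-qubit gates, of depth at least $C_0(n+\ell)\ell$. Here $C_0$ is a sufficiently large absolute constant.

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For nonnegative quantities, we write $A\simeq B$ if
$$\Pr\big(\delta^{C}B\le A\le\delta^{-C}B\big)\ge1-\delta$$
for every $\delta$, whenever the random unitaries involved are $\delta$-scramblers. In particular, $A$ is within a constant factor of $B$ with probability $0.99$, uniformly in the number of qubits.

A model has a *barren plateau* in $\theta_k$ if, for each fixed $\epsilon>0$, the derivative of the loss exceeds $\epsilon$ in magnitude with exponentially small probability. Our theorems hold at each fixed $\theta$, so they also apply when $\theta$ is drawn independently from any distribution.

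## 2 Generative training with the Rényi divergence

Up to an additive constant, both divergences have the form
$$\mathcal L=\log{\rm Tr}(\tau M),\qquad\text{so that}\qquad\dot{\mathcal L}=\frac{{\rm Tr}(\tau\dot M)}{{\rm Tr}(\tau M)}.\tag{2}$$

| Loss | $\tau$ | $M$ | Requirement |
|---|---|---|---|
| forward, $\mathcal L_{\rm f}$ | $\rho^2/{\rm Tr}\rho^2$ | $\sigma^{-1}$ | $\sigma\succ0$ |
| reverse, $\mathcal L_{\rm r}$ | $\rho^{-1}/{\rm Tr}\rho^{-1}$ | $\sigma^2$ | $\rho\succ0$ |

The target enters our estimates only through
$$\kappa={\rm Tr}\,\tau^2-1/d\in[0,1-1/d].$$

## 3 Presence and absence of barren plateaus

We begin with the sharp form of (1).

**Theorem 1 (Typical gradient, proof in Supplementary Material B).** *Let $\sigma(\theta)$ be the output of any differentiable model, and let $U$ be a scrambler on the visible qubits. For either divergence between $\rho$ and $U\sigma U^\dagger$,*
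$$\dot{\mathcal L}^2\simeq\Gamma^2:=\frac{{\rm Tr}^2(\dot M)+\kappa\,{\rm Tr}(\dot M^2)}{{\rm Tr}^2(M)} .$$

Thus the gradient is typically exponentially small if and only if $\Gamma$ is. Taking $\delta=1/2$ gives $\mathbb E\dot{\mathcal L}^2\ge c\,\Gamma^2$.

For the forward divergence, the first term of $\Gamma^2$ is exactly $4^n$ times the first bound in (1). For the reverse divergence it dominates the second bound, because ${\rm Tr}\sigma^2\le d\|\sigma\|^2$. The second term of $\Gamma^2$ also detects unitary motion, which (1) misses.

Reference [1] further relaxes (1) to bounds involving a least eigenvalue. Those relaxations do not hold in general: for $\rho=I/d$, both losses are constant along a unitary orbit, even when $\dot\sigma$ is invertible.

Next we scramble the hidden and visible qubits together, as a deep network does.

**Theorem 2 (Deep unitary QNNs, proof in Supplementary Material C).** *Let a unitary QNN be followed by a unitary $U$ on all its qubits.*

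*(a) If $U$ is a scrambler, then for every $\rho\succ0$,*
$$\dot{\mathcal L}_{\rm r}^2\simeq v^2\left(\frac\kappa m+\frac{\mathbf 1_{m>1}}{\max(d,m)^2}\right).$$

*(b) If $U$ is Haar random and $n_h>n_v$, then for every $\rho$,*
$$\dot{\mathcal L}_{\rm f}^2\simeq v^2\left(\frac\kappa m+\frac1{m^2}\right).$$

*(c) If $U$ is Haar random and $n_h=n_v$, then for every $\rho$,*
$$\dot{\mathcal L}_{\rm f}^2\simeq v^2d .$$

For $n_h<n_v$ the output is singular, so the list is complete. Only case (c) avoids a plateau for all targets, and one additional hidden qubit brings the plateau back. The reason is that the least eigenvalue of $\sigma$ has order $d^{-3}$ when $m=d$, and order $d^{-1}$ when $m\ge2d$.

A Haar-random unitary needs exponentially many gates. Our main result replaces it with a small circuit. Let $n_v=n_h=n$. Take independent $\delta$-scramblers $U$, on all qubits, and $W$, on the hidden qubits. Define
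$$S=\Big(|0\rangle\langle0|_v\otimes W+(I-|0\rangle\langle0|_v)\otimes I\Big)\,U .\tag{3}$$
The control can be computed into an ancilla and then uncomputed with $O(n)$ gates. Hence $S$ can be built from $O(n(n+\ell)\ell)$ gates. Its distribution depends on neither the network nor the target.

**Theorem 3 (Absence of barren plateaus at polynomial size, proof in Supplementary Material D).** *Append $S$ to any balanced unitary QNN. For every $\theta$, every $k$ and every target $\rho$, with probability at least $1-\delta$ the output $\sigma$ is invertible and*
$$\big|\partial_{\theta_k}\widetilde D_2(\rho\|\sigma)\big|\ge\delta^{C}v .$$
*In contrast, for every observable $O$, with probability at least $1-\delta$,*
$$\big|\partial_{\theta_k}{\rm Tr}(O\sigma)\big|\le\delta^{-C}\,2^{-n}\|O\|\,v .$$

For a network with $J$ parameters, take $\delta=1/(100J)$. With probability $0.99$, all $J$ Rényi derivatives are then at least their speeds divided by ${\rm poly}(J)$.

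Both the direction of the divergence and the balance condition are necessary. If a network ends in a Haar-random layer, appending an independent unitary does not change the law of its output, so Theorem 2(a) or (b) still applies.

If a mean-square bound as in (1) suffices, one random qubit is enough.

**Theorem 4 (Arbitrary architectures, proof in Supplementary Material E).** *Let any balanced unitary QNN act on $|\omega\rangle|0\cdots0\rangle$, where $\omega$ is uniform on the Bloch sphere of one qubit. Suppose the output is invertible for at least one $\omega$. Let $\nabla$ and $\Delta$ be the gradient and Laplacian on the unit sphere. For every target, $\Delta\mathcal L_{\rm f}\ge1$ wherever the output is invertible. For every real $a$,*
$$\mathbb E\big[\|\nabla\mathcal L_{\rm f}\|^2\,\mathbf 1_{a<\mathcal L_{\rm f}<a+1}\big]\ge\Pr(\mathcal L_{\rm f}\le a).$$

The inequality can be averaged over any independent distribution of circuits. With $a$ a median, the mean squared gradient is at least $1/2$, even after the loss is clipped to a window of length one.

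## 4 Application: learning thermal states

Let $\rho=e^{-\beta H}/Z(\beta)$. Then ${\rm Tr}\,\tau^2$ equals $Z(4\beta)/Z(2\beta)^2$ for the forward divergence and $Z(-2\beta)/Z(-\beta)^2$ for the reverse divergence. The dependence of the typical gradient on the target therefore reduces to partition functions.

A thermal state has full rank, so a unitary QNN needs $n_h\ge n_v$ to represent it exactly. Theorem 2(a) then gives $|\dot{\mathcal L}_{\rm r}|\le\delta^{-C}2^{-n_h/2}$ with probability $1-\delta$, at every temperature. Thus the reverse divergence, used in the experiments of [1, 5], has a plateau under scrambling initialization. The unitary simulations in [1] have at most four hidden qubits, where $2^{-n_h/2}\ge1/4$. The forward guarantee of Theorem 3 holds at every temperature, including zero.

For Boltzmann machines, Theorem 1 can change the conclusion of (1). Take $\sigma\propto\exp(-\sum_j\theta_jZ_j)$, so that ${\rm Tr}\sigma^{-1}=\prod_j(2\cosh\theta_j)^2$. The forward bound in (1) is $\Omega(4^{-n}\tanh^2\theta_k)$, whereas $\Gamma^2\ge4\tanh^2\theta_k$.

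## 5 Conclusion

The proposal of [1] does remove barren plateaus for every target, provided one uses the forward divergence and equal registers. The guarantee can be achieved with circuits of polynomial size.

This does not give an efficient training algorithm. For $t\le\sqrt d$, the $t$-copy averages of a Haar-random balanced state and of a random maximally entangled state agree up to relative error $O(t^2/d)$ [13]. Yet ${\rm Tr}(\tau\sigma^{-1})\simeq d^2$ for the first ensemble (Supplementary Material C), while it equals $d$ for the second. Estimating the forward loss to constant accuracy from copies of the state therefore needs $\Omega(2^{n/2})$ copies in general.

We also do not know whether the controlled layer in (3) can be omitted. Theorem 4 covers plain brickwork circuits, but only in mean square.

# Supplementary Material

Each proof intersects a bounded number of events. We may therefore replace $\delta$ by a fixed power of itself, at the cost of enlarging $C$ and $C_0$. With this convention, $\simeq$ is transitive and is preserved by products, quotients, fixed powers and sums of nonnegative terms. Inner products are antilinear in the first argument, and $\|\cdot\|_F$ is the Frobenius norm.

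## A Polynomials of a scrambler

Anticoncentration inequalities of Carbery–Wright type for the Haar measure appear in [10, 11]. We need one for circuits of polynomial depth. The Casimir argument below follows an idea of [18], and the one-variable factorization is the standard one, also used in [10].

**Lemma A.1.** *Let $p$ be a polynomial of total degree at most $8$ in the entries of $W\in U(2^n)$ and their conjugates. Let $\|p\|_r$ be its Haar $L^r$ norm. Then $\|p\|_1\asymp\|p\|_2\asymp\|p\|_4$, and $|p(W)|\simeq\|p\|_2$ for a scrambler $W$. In particular, a nonnegative $p$ is $\simeq$ its Haar mean.*

*Proof.* Put $N=2^n$ and $k=8$, and normalize $\|p\|_2=1$. Let $\mathcal P_t$ be the space of polynomials of degree at most $t$. It is invariant under left and right translation. Its irreducible components have highest weights $\mu$ with $\sum_i|\mu_i|\le t$. Translation invariance and $\dim\mathcal P_t\le N^{4t}$ give
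$$\|g\|_\infty\le N^{2t}\|g\|_2\qquad(g\in\mathcal P_t).\tag{4}$$

*Step 1: comparison of norms.* With the Hilbert–Schmidt metric, $U(N)$ satisfies a logarithmic Sobolev inequality with constant $6/N$ [16]. By Gross's theorem [17], the heat semigroup at time $C/N$ is a contraction from $L^2$ to $L^4$. The Laplacian eigenvalues on $\mathcal P_k$ have magnitude
$$\sum_i\mu_i(\mu_i+N+1-2i)\le k^2+kN.$$
The inverse of that semigroup is therefore bounded on $\mathcal P_k$, and $\|p\|_4\le C$. Hölder's inequality $\|p\|_2^2\le\|p\|_1^{2/3}\|p\|_4^{4/3}$ then gives $\|p\|_1\ge c$.

*Step 2: averaging over a few phases.* Let $P(\varphi)={\rm diag}(1,e^{i\varphi})$ act on the first qubit. For any $r$, we can write, in distribution,
$$W=V_0P(\varphi_1)V_1\cdots P(\varphi_r)V_r ,$$
with independent uniform angles and independent $V_j$. In the Haar case the $V_j$ are Haar random. In the circuit case they are consecutive blocks of the circuit, and each phase is absorbed by a Haar-random gate. Define $Q=\mathbb E_\varphi|p(W)|^2$, a function of the $V_j$.

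First suppose the $V_j$ are Haar random. The products $A_j=V_0\cdots V_{j-1}$, for $1\le j\le r+1$, are then independent and Haar random. Define orthogonal projections on $L^2(U(N))$ by
$$(\Pi_jg)(B)=\mathbb E_\varphi\,g\big(A_jP(\varphi)A_j^{-1}B\big).$$
Then $Q=(\Pi_r\cdots\Pi_1|p|^2)(A_{r+1})$. By Schur's lemma, $\mathbb E\Pi_j$ acts on the component of an irreducible representation $\pi$ as a scalar $\gamma_\pi$. This scalar is the fraction of the dimension of $\pi$ fixed by all $P(\varphi)$.

We claim that $\gamma_\pi\le\gamma:=1-1/(16k^2)$ for every nontrivial $\pi$ in $\mathcal P_{2k}$. If $\pi$ is a nonzero power of the determinant, then $\gamma_\pi=0$.

Otherwise, let $\pi_*$ be the derived representation. Its $SU(N)$ Casimir operator is $N^{-1}\sum_T\pi_*(T)^2$, summed over the $N^2-1$ nonidentity Pauli operators. This is a scalar no smaller than its value $(N^2-1)/N$ in the defining representation. These Pauli operators are all conjugate, so $\pi_*(Z_1)^2$ has normalized trace at least $1$.

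The generator of $\pi(P(\varphi))$ is $K=\pi_*((I-Z_1)/2)$. Since $\pi_*(I)$ is scalar and $\pi_*(Z_1)$ is traceless, $K^2$ has normalized trace at least $1/4$. Also $\|K\|\le2k$. Hence $(1-\gamma_\pi)(2k)^2\ge1/4$, which proves the claim.

For $g\in\mathcal P_{2k}$ of mean zero, it follows that
$$\mathbb E\|\Pi_jg\|_2^2=\langle g,\mathbb E\Pi_j\,g\rangle\le\gamma\|g\|_2^2.$$
Iterating from $g=|p|^2-1$ and using Step 1 gives $\mathbb E(Q-1)^2\le C\gamma^r$.

*Step 3: passing to circuits.* Fix $t=4k$. The spectral gap theorem of [14] and the detectability lemma [15] give the following standard bound. For a brickwork circuit $V$ of depth $L$, the operator $\mathbb E\,V^{\otimes t}\otimes\bar V^{\otimes t}$ is within $Ce^{-cL}$ of its Haar value in operator norm.

The global phase of $V$ is uniform, so representations that are nontrivial on scalars average to zero. Thus $\|\mathbb E\pi(V)\|\le Ce^{-cL}$ for every nontrivial $\pi$ in $\mathcal P_t$. Applying (4) to the function $B\mapsto\mathbb Eg(VB)-\mathbb E_{\rm Haar}g$ gives
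$$|\mathbb Eg(V)-\mathbb E_{\rm Haar}g|\le CN^{2t}e^{-cL}\|g\|_\infty\qquad(g\in\mathcal P_t).$$

The function $(Q-1)^2$ has degree at most $t$ in each $V_j$, and (4) bounds it by $N^{8k}$. If every block has depth at least $L$, replacing the blocks one at a time gives
$$\mathbb E(Q-1)^2\le C\gamma^r+C(r+1)N^{16k}e^{-cL}.$$
This is at most $\delta/16$ for suitable $r=O(\ell)$ and $L=O(n+\ell)$, which the depth of a $\delta$-scrambler allows. Consequently,
$$\Pr(Q<1/2)\le\delta/4,\qquad\mathbb E|p(W)|^2\le2.$$
Markov's inequality now gives the upper tail.

*Step 4: the lower tail.* Let $f$ be a nonzero trigonometric polynomial of degree at most $k$. Factor $e^{ik\varphi}f$ as a polynomial in $e^{i\varphi}$, with at most $2k$ roots $z_i$. The inequality
$$|e^{i\varphi}-z|\ge(1+|z|)\left|\sin\frac{\varphi-\arg z}2\right|$$
shows that $|f(\varphi)|\ge\|f\|_\infty\prod_i|\sin((\varphi-\arg z_i)/2)|$.

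Put $\alpha=1/(4k)$. Since $\mathbb E|\sin(\varphi/2)|^{-1/2}\le2$, Hölder's inequality gives $\mathbb E|f|^{-\alpha}\le2\|f\|_\infty^{-\alpha}$.

Fix the $V_j$, and let $\varphi^*$ maximize $|p(W)|$. Apply the last estimate to replace each $\varphi_j$ in turn by $\varphi_j^*$. This gives
$$\mathbb E_\varphi|p(W)|^{-\alpha}\le2^r\big(\max_\varphi|p(W)|\big)^{-\alpha}\le2^rQ^{-\alpha/2}.$$
Hence $\Pr(|p(W)|\le\epsilon)\le\delta/4+2^r(2\epsilon)^\alpha$. Since $r=O(\ell)$, this is at most $\delta/2$ for $\epsilon=\delta^C$. ∎

## B Proof of Theorem 1: Typical gradient

Let $\mathfrak q$ be a nonnegative quadratic form on $d\times d$ Hermitian matrices. Let ${\rm tr}\,\mathfrak q$ be its sum over an orthonormal basis.

For Haar-random $V$, the traceless part of $V^\dagger\tau V$ has mean zero and squared norm $\kappa$. Its covariance is isotropic, because the adjoint representation is irreducible. Therefore
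$$
\mathbb E\,\mathfrak q(V^\dagger\tau V)=\frac{\mathfrak q(I)}{d^2}+\frac{\kappa}{d^2-1}\Big({\rm tr}\,\mathfrak q-\frac{\mathfrak q(I)}d\Big)
\asymp\frac{\mathfrak q(I)+\kappa\,{\rm tr}\,\mathfrak q}{d^2}.\tag{5}
$$
For the last step, note that the subtracted term is at most $\mathfrak q(I)/(d^2(d+1))$.

By (2), the derivative in Theorem 1 is
$$\dot{\mathcal L}=\frac{{\rm Tr}(U^\dagger\tau U\dot M)}{{\rm Tr}(U^\dagger\tau UM)}.$$
Both traces have degree two in $U$. Apply (5) to $\mathfrak q(B)={\rm Tr}^2(B\dot M)$. The Haar second moment of the numerator is
$$\asymp d^{-2}\big({\rm Tr}^2(\dot M)+\kappa\,{\rm Tr}(\dot M^2)\big).$$
The denominator is nonnegative, with Haar mean ${\rm Tr}(M)/d$. Applying Lemma A.1 to both proves the theorem. ∎

## C Proof of Theorem 2: Deep unitary QNNs

### C.1 Reduction to the spectrum

Put $N=dm$ and identify state vectors with $d\times m$ matrices. Write $U\phi=X$ and $U\dot\phi=ibX+vY$, where $b$ is real and $Y$ is a unit vector orthogonal to $X$. Then
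$$\sigma=XX^\dagger,\qquad\dot\sigma=v(YX^\dagger+XY^\dagger).$$

Let $\lambda_i$ be the eigenvalues of $\sigma$, and let $s_j=\sum_i\lambda_i^j$. In the eigenbasis of $\sigma$, we have $\dot M=\mathcal D\dot\sigma$, where $(\mathcal DB)_{ij}=w_{ij}B_{ij}$ and
$$w_{ij}=\lambda_i+\lambda_j\ \ \text{(reverse)},\qquad w_{ij}=-\frac1{\lambda_i\lambda_j}\ \ \text{(forward)}.$$
Thus ${\rm Tr}(\tau\dot M)=2v\,{\rm Re}\langle(\mathcal D\tau)X,Y\rangle$. The component of $(\mathcal DB)X$ orthogonal to $X$ has squared norm
$$\mathfrak q(B)={\rm Tr}\big(\sigma(\mathcal DB)^2\big)-{\rm Tr}^2(\sigma\,\mathcal DB).$$

For Haar-random $U$, the vector $Y$ is uniform on the unit sphere of $X^\perp$, given $X$. So, in distribution and jointly with $X$,
$${\rm Tr}(\tau\dot M)=2v\sqrt{\mathfrak q(\tau)}\;\xi .\tag{6}$$
Here $\xi$ is the real part of a coordinate of an independent uniform unit vector in $\mathbb C^{N-1}$. It has second moment $1/(2N-2)$ and density $O(\sqrt N)$, so $\xi^2\simeq1/N$.

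Given the spectrum, the eigenbasis of $\sigma$ is Haar random. We can therefore use (5), with
$$
\mathfrak q(I)=\sum_{i<j}\lambda_i\lambda_j(w_{ii}-w_{jj})^2,\qquad
{\rm tr}\,\mathfrak q=\sum_{i,j}\lambda_iw_{ij}^2-\sum_i\lambda_i^2w_{ii}^2 .\tag{7}
$$

The Haar-random output has the law of $A/{\rm Tr}A$, where $A=GG^\dagger$ and $G$ is a $d\times m$ standard complex Gaussian matrix. The variable ${\rm Tr}A$ is independent of $\sigma$ and has the Gamma$(N)$ law, so ${\rm Tr}A\simeq N$. Wick's formula gives
$$\mathbb Es_2=\frac{d+m}{N+1},\qquad\mathbb Es_3=\frac{d^2+m^2+3N+1}{(N+1)(N+2)},$$
$$\mathbb Es_2^2=\frac{N(d+m)^2+4d^2+4m^2+10N+2}{(N+1)(N+2)(N+3)}.$$
Consequently,
$$
\begin{aligned}
\mathbb Es_3&\asymp(\mathbb Es_2)^2\asymp\frac{\max(d,m)^2}{N^2},\\
\mathbb E(s_3-s_2^2)&=\frac{(d^2-1)(m^2-1)}{(N+1)(N+2)(N+3)}\asymp\frac{\mathbf 1_{m>1}}N .
\end{aligned}\tag{8}
$$

### C.2 The reverse divergence

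Here (7) gives $\mathfrak q(I)=4(s_3-s_2^2)$ and
$$(d-1)s_3\le{\rm tr}\,\mathfrak q\le2ds_3+2s_2\le4ds_3 .$$
The lower bound keeps only the terms with $i\ne j$. The last inequality uses $s_1s_2\le ds_3$ and $s_1=1$.

The numerator and denominator of (2) have degree four in $U$. By (5) and (6), the Haar second moment of the numerator is
$$\asymp\frac{v^2}{Nd^2}\big(\mathbb E(s_3-s_2^2)+\kappa d\,\mathbb Es_3\big).$$
The denominator is nonnegative, with Haar mean $\mathbb Es_2/d$. Lemma A.1 and (8) now give part (a).

### C.3 The forward divergence

Now $m\ge d$ and $U$ is Haar random. Equation (7) gives
$$\mathfrak q(I)=s_{-3}-s_{-1}^2,\qquad{\rm tr}\,\mathfrak q=s_{-2}(s_{-1}-1)\asymp s_{-2}s_{-1},$$
where we used $s_{-1}\ge d^2$.

Condition on the spectrum and apply Lemma A.1 to the eigenbasis. It shows that $\mathfrak q(\tau)$ is $\simeq$ its mean (5), and that ${\rm Tr}(\tau\sigma^{-1})\simeq s_{-1}/d$. With (6), this yields
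$$\dot{\mathcal L}_{\rm f}^2\simeq\frac{v^2}N\Big(\zeta+\kappa\frac{s_{-2}}{s_{-1}}\Big),\qquad\zeta=\frac{s_{-3}}{s_{-1}^2}-1 .\tag{9}$$

Applying the mean value theorem to $x^{-2}$ in (7) gives
$$4\lambda_{\max}^{-6}(s_3-s_2^2)\le s_{-1}^2\,\zeta\le4\lambda_{\min}^{-6}(s_3-s_2^2).\tag{10}$$
The polynomial $s_3-s_2^2$ is nonnegative and has degree eight in $U$. By Lemma A.1 and (8), it is $\simeq1/N$.

It remains to locate the spectrum, which we do by standard Wishart arguments [19]. The ordered eigenvalues of $A$ have density
$$c_{d,m}^{-1}\prod_ix_i^{m-d}e^{-x_i}\prod_{i<j}(x_i-x_j)^2,\qquad c_{d,m}=\prod_{j=0}^{d-1}j!\,(m-d+j)!\,.\tag{11}$$

*The case $m\ge2d$.* Put $a=m-d+1>m/2$. Bound $(x_i-x_{\min})^2$ by $x_i^2$ and integrate out the other eigenvalues. The density of $x_{\min}$ at $x$ is then at most $x^{a-1}c_{d-1,m+1}/c_{d,m}$. Therefore
$$\Pr(x_{\min}\le x)\le\binom ma\frac{x^a}{a!}\le\Big(\frac{8ex}m\Big)^a .$$
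The standard Gaussian norm bound gives $\mathbb Ex_{\max}=O(m)$. Since $\lambda_{\min}\le1/d\le\lambda_{\max}$, we obtain $\lambda_{\min}\simeq\lambda_{\max}\simeq1/d$.

It follows that $s_{-1}\simeq d^2$ and $s_{-2}\simeq d^3$. By (10), $\zeta\simeq d^2/N$. Substituting in (9) proves part (b).

*The case $m=d$.* Shifting all eigenvalues in (11) by $x$ shows that $\Pr(x_{\min}>x)=e^{-dx}$. Hence $\lambda_{\min}\simeq d^{-3}$.

The variable $1/(A^{-1})_{11}$ is the squared distance from the first row of $G$ to the span of the others. It is exponential with mean one. Given the spectrum, Lemma A.1 shows that $(A^{-1})_{11}\simeq{\rm Tr}(A^{-1})/d$. Thus ${\rm Tr}A^{-1}\simeq d$ and $s_{-1}\simeq d^3$. Since $\lambda_{\min}^{-j}\le s_{-j}\le s_{-1}^j$, we get $s_{-j}\simeq d^{3j}$ for $j=1,2,3$.

These estimates and (10) show that, with probability at least $1-\delta$,
$$\max\big(\delta^Cd^3-1,\ \delta^Cd^{-8}\big)\le\zeta\le\delta^{-C}d^3 .$$
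If $\delta^Cd^3\ge2$, the first lower bound is at least $\delta^Cd^3/2$. Otherwise $d\le\delta^{-O(1)}$, and the second is at least $\delta^{O(1)}d^3$. Hence $\zeta\simeq d^3$. Since $\kappa\le1$ and $N=d^2$, equation (9) proves part (c). ∎

## D Proof of Theorem 3: Absence of barren plateaus at polynomial size

The controlled gate in (3) randomizes one column of the matrix of amplitudes. We show that this already forces a large derivative, whatever the other columns are. Isolating one column is a standard device in the study of least singular values; see [12].

Write
$$U\phi(\theta)=\sum_{x=0}^{d-1}|x\rangle\otimes\phi_x(\theta),\qquad\phi_x\in\mathbb C^d.$$

*Step 1: the columns are almost surely independent.* This is clear for Haar-random $U$. For a circuit, $\det[\phi_0,\dots,\phi_{d-1}]$ is a holomorphic polynomial in the entries of the gates.

To see that this polynomial is nonzero, allow arbitrary matrices as gates. Choose a basis string on which $\phi$ has nonzero amplitude. A layer of rank-one gates projects onto that string and replaces it with $n$ Bell pairs. The next $2n$ layers, consisting of swaps and identities, split every pair between the registers by odd–even transposition sorting. With all other gates equal to the identity, the determinant is nonzero.

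A nonzero holomorphic polynomial cannot vanish identically on a product of unitary groups. By real analyticity, its zero set there has measure zero.

*Step 2: the zeroth column moves.* Put $\eta=\|\phi_0\|$ and write
$$\dot\phi_0=\beta\phi_0+u\eta\,e,$$
where $u\ge0$ and $e$ is a unit vector orthogonal to $\phi_0$.

The polynomial $\eta^2$ in $U$ has Haar mean $1/d$. The polynomial $u^2\eta^4=\|\phi_0\wedge\dot\phi_0\|^2$ has degree four. The exterior square of $\mathbb C^{d^2}$ is irreducible, so its Haar mean is
$$v^2\binom d2\Big/\binom{d^2}2\asymp\frac{v^2}{d^2}.$$
Lemma A.1 gives $u\simeq v$. From now on we condition on $U$.

*Step 3: a formula for the loss.* Let $y=W\phi_0$ and $\Phi=[y,\phi_1,\dots,\phi_{d-1}]$. The output satisfies $\sigma^T=\Phi^\dagger\Phi$, so
$${\rm Tr}(\rho^2\sigma^{-1})=\|\rho^T\Phi^{-1}\|_F^2 .\tag{12}$$

Let $\Phi_0^+$ be the pseudoinverse of $[0,\phi_1,\dots,\phi_{d-1}]$. Let $\nu$ be a unit vector orthogonal to $\phi_1,\dots,\phi_{d-1}$. Both can be taken differentiable near the given $\theta$, and neither depends on $W$. They satisfy $\Phi\Phi_0^+=I-\nu\nu^\dagger$ and $\Phi_0^+\nu=0$.

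Put $h=\langle\nu,y\rangle$. When $h\ne0$, multiplication by $\Phi$ verifies that
$$\Phi^{-1}=\Phi_0^++h^{-1}\big(|0\rangle-\Phi_0^+y\big)\nu^\dagger .$$
Define
$$B=\rho^T\Phi_0^+,\qquad b=\rho^T|0\rangle,\qquad R=\|By-b\|^2.$$
Since $B\nu=0$, the two terms of $\rho^T\Phi^{-1}$ are orthogonal. Therefore
$${\rm Tr}(\rho^2\sigma^{-1})=\|B\|_F^2+\frac R{|h|^2}.$$
Taking the logarithmic derivative gives
$$
\dot{\mathcal L}_{\rm f}=\frac p{q\,|h|^2},\qquad
p=|h|^2\dot R-R\,\partial_{\theta_k}|h|^2,\qquad
q=\|B\|_F^2|h|^2+R .\tag{13}
$$
The functions $p$, $q$ and $|h|^2$ are polynomials of degree at most four in $W$. By Lemma A.1, it suffices to estimate their Haar moments.

*Step 4: the moments.* Put
$$\Lambda=\|b\|^2+\frac{\eta^2\|B\|_F^2}{d-1}.$$
The range of $\Phi_0^+$ is $|0\rangle^\perp$ and $\rho\ne0$, so $\Lambda>0$. For Haar-random $W$,
$$\mathbb E|h|^2=\frac{\eta^2}d,\qquad\mathbb Eq=\|b\|^2+\frac{2\eta^2\|B\|_F^2}d\le2\Lambda .\tag{14}$$

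We have $\dot y=\beta y+u\eta z$, where $z=We$. Given $y$, the vector $z$ is uniform on the unit sphere of $y^\perp$. Collecting the terms of $p$ that contain $z$ gives
$$p=p_0(y)+2u\eta\,{\rm Re}\langle a,z\rangle,\qquad a=|h|^2B^\dagger(By-b)-Rh\,\nu .$$
The function $p_0$ contains all terms involving $\beta$, $\dot B$ and $\dot\nu$. We need no estimate on it, because $z$ has conditional mean zero. For any $w\in y^\perp$ that depends only on $y$ and has $\|w\|\le1$,
$$\mathbb E(p^2\mid y)\ge\frac{2u^2\eta^2}{d-1}|\langle a,w\rangle|^2 .\tag{15}$$

Choose $w=\nu-\bar h\,y/\eta^2$, the projection of $\nu$ onto $y^\perp$. Put $t=|h|^2/\eta^2$. Direct calculation gives $\langle a,\nu\rangle=-R\bar h$ and $\langle a,y\rangle=|h|^2\langle By-b,b\rangle$. Hence
$$\langle a,w\rangle=-\bar h\big(R+t\langle By-b,b\rangle\big).$$

Given $h$, the vector $y-h\nu$ is uniform on the sphere of radius $\eta\sqrt{1-t}$ in $\nu^\perp$. Since $B\nu=0$,
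$$
\mathbb E\big(R+t\langle By-b,b\rangle\,\big|\,h\big)
=\|b\|^2+\frac{(1-t)\eta^2\|B\|_F^2}{d-1}-t\|b\|^2=(1-t)\Lambda .
$$
The variable $t$ has density $(d-1)(1-t)^{d-2}$ on $[0,1]$. Jensen's inequality and (15) now give
$$
\mathbb Ep^2\ge\frac{2u^2\eta^4\Lambda^2}{d-1}\,\mathbb E\,t(1-t)^2
=\frac{2u^2\eta^4\Lambda^2}{(d+1)(d+2)} .\tag{16}
$$

*Step 5: conclusion.* Let $W$ be a $\delta$-scrambler. By Lemma A.1, (14) and (16), with probability at least $1-\delta/2$,
$$|p|\ge\delta^C\frac{u\eta^2\Lambda}d,\qquad q\le\delta^{-C}\Lambda,\qquad0<|h|^2\le\delta^{-C}\frac{\eta^2}d .$$
On this event $\sigma$ is invertible. The factors $\Lambda$ and $\eta^2/d$ cancel in (13), leaving $|\dot{\mathcal L}_{\rm f}|\ge\delta^{3C}u$. Step 2 then proves the first claim.

For the second claim, condition on $W$. Let $O'$ be $O\otimes I$ conjugated by the controlled gate, so that $\|O'\|=\|O\|$. In the notation of C.1, the derivative is $2v\,{\rm Re}\langle O'X,Y\rangle$. It has degree two in $U$, and its Haar second moment is at most $2v^2\|O\|^2/(4^n-1)$. Lemma A.1 completes the proof. ∎

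## E Proof of Theorem 4: Arbitrary architectures

Use the coordinate $|\omega\rangle=(|0\rangle+z|1\rangle)/\sqrt{1+|z|^2}$. The same argument applies in the coordinate $1/z$, so the whole sphere is covered.

By linearity, the matrix of output amplitudes is $(\Phi'+z\Phi'')/\sqrt{1+|z|^2}$ for fixed square matrices $\Phi'$ and $\Phi''$. Its determinant is not identically zero, so it has finitely many zeros. By (12), up to an additive constant,
$$\mathcal L_{\rm f}=\log(1+|z|^2)+\log\|F(z)\|_F^2,\qquad F(z)=\rho^T(\Phi'+z\Phi'')^{-1}.$$

The function $F$ is meromorphic. It never vanishes, because $F(z)(\Phi'+z\Phi'')=\rho^T$. Thus $\mathcal L_{\rm f}$ extends smoothly to all points other than the poles of $F$, and it tends to $+\infty$ at each pole.

Away from the poles, the Cauchy–Schwarz inequality gives
$$\partial_z\partial_{\bar z}\log\|F\|_F^2=\frac{\|F\|_F^2\|\partial_zF\|_F^2-|\langle F,\partial_zF\rangle|^2}{\|F\|_F^4}\ge0 .$$
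The spherical Laplacian is $\Delta=(1+|z|^2)^2\partial_z\partial_{\bar z}$, and $\Delta\log(1+|z|^2)=1$. Hence $\Delta\mathcal L_{\rm f}\ge1$.

Let $\chi(x)=\min\{1,\max\{0,a+1-x\}\}$. The function $\chi(\mathcal L_{\rm f})$ is Lipschitz on the sphere and vanishes near every pole. Integration by parts therefore gives
$$
\Pr(\mathcal L_{\rm f}\le a)\le\mathbb E\big[\chi(\mathcal L_{\rm f})\,\Delta\mathcal L_{\rm f}\big]
=\mathbb E\big[\|\nabla\mathcal L_{\rm f}\|^2\,\mathbf 1_{a<\mathcal L_{\rm f}<a+1}\big].\qquad∎
$$
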